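\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\B}{\mathcal{B}}

\title{Minimal lottery designs by weighted counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cushing and Stewart used a computer to determine, for lotteries with at most
$70$ balls, how many tickets of six numbers it takes to be sure of matching two
of the six balls drawn. We give a short, self-contained proof of their theorem
which needs no computer.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{$(n,k,p,t;j)$-lottery design} consists of a set $X$ of $n$ vertices
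(the balls) and $j$ subsets of $X$ of size $k$, called blocks (the tickets),
such that each $p$-subset of $X$ (the draw) has at least $t$ vertices in common
with some block. The least $j$ for which there is such a design is written
$L(n,k,p,t)$. Our subject is the case $k=p=6$, $t=2$.

F\"uredi, Sz\'ekely and Zubor \cite{FSZ} gave a general lower bound for
$L(n,k,p,2)$, and Bate and van Rees \cite{BR} computed $L(n,6,6,2)$ for
$n\leq54$. Cushing and Stewart \cite{CS} repaired some gaps in the latter work
and reached $n=70$. Their theorem takes the form of a table for
$32\leq n\leq70$. We state it as a formula, and include the smaller values of
$n$.

\begin{mainthm}
For $6\leq n\leq70$ we have $L(n,6,6,2)=f(n)$, where $f(31)=7$, $f(67)=34$, and
otherwise
\[
f(n)=\begin{cases}
\lceil n/5\rceil-1 & \text{if } 6\leq n\leq30,\\
\lceil 2n/3\rceil-15 & \text{if } 32\leq n\leq45,\\
\lceil 4n/5\rceil-21 & \text{if } 46\leq n\leq70.
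\end{cases}
\]
\end{mainthm}

For the upper bounds we use disjoint unions of small covering designs, as in
\cite{CS}. What is new is the proof of the lower bounds. The proof in
\cite{CS}, which is the only earlier one we know of for the whole range,
normalises the design, applies edge-colouring theorems of Shannon and Vizing,
establishes a table of local bounds by several hours of computation, and then
runs a constraint solver through the values of $n$. We need none of these
steps. For $32\leq n\leq70$, every lower bound but one is obtained by
substituting into a single inequality, Theorem~\ref{weightthm}. The remaining
case, $n=67$, comes from a second look at the proof of that inequality.

\subsection*{The weighting}
Give a ball the weight $28$, $21$, $14$, $9$ or $4$ according as it is on $0$,
$1$, $2$, $3$ or $4$ tickets, and weight $0$ if it is on more. Having few
tickets forces the total weight to be large. On the other hand, we show that
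the total weight is at most $126\alpha$, where $\alpha$ is the largest size of
an independent set, that is, of a set of balls no two of which share a ticket.
In our lottery designs $\alpha\leq5$.

To prove the inequality, we take a largest independent set $I$ among the balls
on at most three tickets, and let each ball divide its weight among its
neighbours in $I$. If the members of $I$ are chosen to have small
neighbourhoods, none of them receives more than $126$.

Several ingredients have a history. The study of vertices with just one
neighbour in an independent set is central to \cite{BR,CS}, and the idea of
exchanging a member of $I$ for such a vertex occurs in \cite[\S3.3]{CS}.
Counting these vertices in full and the others by halves is the standard proof
of Fajtlowicz's bound $\alpha\geq2n/(\Delta+\omega+1)$ for graphs of maximum
degree $\Delta$ and clique number $\omega$; see \cite{Faj}. The weights $21$,
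$14$, $9$ are the values of $21/(d-1+1/d)$ at $d=1,2,3$, which is the scale in
a conjecture of F\"uredi, Kahn and Seymour \cite{FKS} on fractional matchings.
Applied to the dual hypergraph, that conjecture would give the bound
$126\alpha$. Bansal and Harris \cite{BH} proved it for rank $3$, but this does
not account for the balls on four tickets, which we need when $n>45$. Our
proof uses none of these results.

\section{Definitions and notation}

Throughout, a \emph{hypergraph} $H=(X,\B)$ is a finite set $X$ of vertices with
a finite family $\B$ of subsets of $X$, the blocks, \emph{each of size at most
$6$}. Repeated blocks are allowed and are treated as different blocks. The
\emph{degree} $d(v)$ is the number of blocks containing $v$, and $v$ is
\emph{low} if $d(v)\leq3$.

Distinct vertices are \emph{adjacent} if some block contains both. A
\emph{clique} is a set of pairwise adjacent vertices, and an \emph{independent
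set} is a set of pairwise non-adjacent ones. Let $\alpha(H)$ be the largest
size of an independent set, and $\beta(H)$ the largest size of an independent
set of low vertices. If all blocks have size $6$, then $H$ is an
$(|X|,6,6,2;|\B|)$-lottery design exactly when $\alpha(H)\leq5$.

Write $N[v]$ for the set consisting of $v$ and the vertices adjacent to it, and
put $m(v)=|N[v]|$. If $\lambda(u,v)$ is the number of blocks containing both
$u$ and $v$, then counting the places in the blocks through $v$ gives
\begin{equation}\label{nbhd}
m(v)\leq 1+5d(v)-\sum_{u\in N[v]\setminus\{v\}}\bigl(\lambda(u,v)-1\bigr)
\leq 1+5d(v).
\end{equation}

\begin{defin}
The \emph{weight} $w(v)$ of a vertex is given by
\[
\begin{array}{c|cccccc}
d(v)&0&1&2&3&4&\geq5\\\hline
w(v)&28&21&14&9&4&0
\end{array}
\]
and for $Y\subseteq X$ we put $w(Y)=\sum_{v\in Y}w(v)$.
\end{defin}

Equivalently, $w(v)=\max\{28-7d(v),\,24-5d(v),\,0\}$. If $H$ has $n$ vertices
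and at most $j$ blocks, then $\sum_v d(v)\leq6j$, and therefore
\begin{equation}\label{total}
w(X)\geq 28n-42j\qquad\text{and}\qquad w(X)\geq24n-30j.
\end{equation}

\section{Preliminaries}

After recording what is needed for the constructions, we prove three facts
about cliques and then the weight inequality.

\subsection{Upper bounds}
A \emph{covering design} is a hypergraph whose blocks have size $6$ and whose
vertex set is a clique. The following observations are standard.

\begin{lemma}\label{upper}
\textup{(i)} A disjoint union of five covering designs, with $n\geq6$ vertices
and $j$ blocks in all, is an $(n,6,6,2;j)$-lottery design.

\textup{(ii)} For $n\geq6$ we have $L(n,6,6,2)\leq L(n+1,6,6,2)$.
\end{lemma}

\begin{proof}
(i) Among six vertices, two belong to the same covering design.

(ii) Delete a vertex from a design on $n+1$ vertices, and refill the blocks
that contained it arbitrarily. Adjacent pairs of surviving vertices stay
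adjacent.
\end{proof}

\subsection{Cliques}

\begin{lemma}\label{deg2}
Let $m\in\{10,11\}$, and let $K$ be a clique of low vertices with $m(v)\geq m$
for all $v\in K$. Suppose that $K$ has $t$ vertices of degree $2$. Then
$t\leq6$. If $t=6$ and $m=11$, then $|K|=6$.
\end{lemma}

\begin{proof}
Each vertex of degree $2$ in $K$ determines a pair of blocks. If $r$ of them
determine the same pair, the union of that pair has at most $12-r$ vertices, so
$r\leq12-m$. Any two of the pairs have a block in common. Hence either one
block $B$ belongs to all of them, and $t\leq|B|\leq6$, or they are the three
pairs formed from three blocks, and $t\leq3(12-m)\leq6$.

If $t=6$ and $m=11$, the first alternative holds. The six vertices fill $B$,
and their second blocks are all different. A vertex outside $B$ adjacent to all
six would have degree at least $6$, so $K=B$.
\end{proof}

\begin{lemma}\label{deg3}
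Let $K$ be a clique of vertices of degree $3$.

\textup{(i)} If $m(v)=16$ for all $v\in K$, then $|K|\leq7$.

\textup{(ii)} If $m(v)\geq15$ for all $v\in K$, then $|K|\leq10$.
\end{lemma}

\begin{proof}
We use repeatedly that the three blocks through any vertex of $K$ cover $K$.

(i) By \eqref{nbhd}, no two vertices of $K$ share two blocks. If $|K|\geq8$,
some block $B$ contains at least $1+\lceil7/3\rceil=4$ vertices of $K$. Take
$y\in K\setminus B$. One of the three blocks through $y$ contains two of these
four vertices, a contradiction.

(ii) By \eqref{nbhd}, a vertex of $K$ shares more than one block with at most
one other vertex, and then it shares exactly two. In particular, two blocks
have at most two vertices of $K$ in common.

If $|K|\geq11$, some block $B$ contains a set $S$ of $1+\lceil10/3\rceil=5$
vertices of $K$. Every other block meets $S$ in at most two vertices; call it
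\emph{special} if it meets $S$ in exactly two. By the previous paragraph,
different special blocks meet $S$ in disjoint pairs, so there are at most two
special blocks. The three blocks through any $y\in K\setminus B$ cover $S$, so
two of them are special. Thus the same two blocks contain all of
$K\setminus B$, which has at least five vertices. This is a contradiction.
\end{proof}

The third fact will be used only for $n=67$.

\begin{lemma}\label{eleven}
A clique $K$ with $11$ vertices has $w(K)\leq109$.
\end{lemma}

\begin{proof}
All vertices of $K$ have degree at least $2$. If at most two have degree $2$,
then $w(K)\leq2\cdot14+9\cdot9=109$. So suppose that $u,v,z\in K$ are distinct
and have degree $2$. The blocks through $u$ must be $P\cup\{u\}$ and
$Q\cup\{u\}$, where $P$ and $Q$ partition $K\setminus\{u\}$ into two sets of
five. Say $v\in P$. Then the second block through $v$ is $Q\cup\{v\}$.

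The blocks $Q\cup\{u\}$ and $Q\cup\{v\}$ do not cover $K$, so every vertex of
$Q$ has degree at least $3$. Hence $z\in P$, and $Q\cup\{z\}$ is a block too.
These three blocks still do not cover $K$, so every vertex of $Q$ has degree at
least $4$. Therefore $w(K)\leq6\cdot14+5\cdot4=104$.
\end{proof}

\subsection{Bases, feet and loads}
A \emph{base} of $H$ is an independent set of $\beta(H)$ low vertices. Given a
base $I$, put $h(v)=|N[v]\cap I|$ for $v\in X$. Adapting a term from \cite{CS},
we define the \emph{foot} of $x\in I$ to be
\[
F_x=\{v\in N[x] : v\text{ is low and }h(v)=1\}.
\]
Note that $x\in F_x$. We call $I$ \emph{reduced} if $m(v)\geq m(x)$ whenever
$x\in I$ and $v\in F_x$.

\begin{lemma}\label{exchange}
Every foot is a clique. Every base can be turned into a reduced base by a
sequence of exchanges, each of which replaces a vertex by one with a smaller
value of $m$.
\end{lemma}

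\begin{proof}
If $u,v\in F_x$ were distinct and non-adjacent, then
$(I\setminus\{x\})\cup\{u,v\}$ would be an independent set of $\beta(H)+1$ low
vertices. If $v\in F_x$ and $m(v)<m(x)$, then $(I\setminus\{x\})\cup\{v\}$ is a
base on which $m$ has a smaller sum, so such exchanges cannot continue for
ever.
\end{proof}

Now let each vertex $v$ with $h(v)>0$ divide its weight equally among the
members of $N[v]\cap I$. The amount received by $x\in I$ is its \emph{load}
\[
c(x)=\sum_{v\in N[x]}\frac{w(v)}{h(v)}.
\]
A vertex with $h(v)\geq2$ has two non-adjacent neighbours, so it has degree at
least $2$ and contributes at most $14/2=7$ to this sum. Any other vertex of
$N[x]\setminus F_x$ is not low, and contributes at most $4$.

\begin{prop}\label{load}
If $I$ is a reduced base, then $c(x)\leq126$ for all $x\in I$.
\end{prop}

\begin{proof}
If $d(x)=0$ then $c(x)=28$, so assume $d(x)\geq1$. Put $m=m(x)\leq16$ and
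$K=F_x$. We have just seen that
\[
c(x)\leq w(K)+7(m-|K|).
\]
Each vertex $v$ of the clique $K$ has $1+5d(v)\geq m(v)\geq m$. Hence
$w(v)\leq21$, and moreover $w(v)\leq14$ if $m\geq7$, and $w(v)=9$ if $m\geq12$.
Since
\[
6\cdot21=9\cdot14=14\cdot9=126,
\]
this settles the cases $m\leq9$ and $12\leq m\leq14$.

Suppose $m\in\{10,11\}$, and let $K$ have $t$ vertices of degree $2$. The
others have degree $3$, so
\[
c(x)\leq 7m+2|K|+5t\leq9m+5t.
\]
By Lemma~\ref{deg2} we have $t\leq6$, so $c(x)\leq124$ unless $m=11$ and $t=6$.
In that case the lemma gives $|K|=6$, and $c(x)\leq77+12+30=119$.

Suppose $m\in\{15,16\}$. Then $c(x)\leq7m+2|K|$. By Lemma~\ref{deg3}, this is
at most $105+20=125$ if $m=15$, and at most $112+14=126$ if $m=16$.
\end{proof}

\begin{thm}\label{weightthm}
Every hypergraph $H=(X,\B)$ with blocks of size at most $6$ satisfies
\[
w(X)\leq84\,\alpha(H)+42\,\beta(H)\leq126\,\alpha(H).
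\]
\end{thm}

\begin{proof}
Take a reduced base $I$. The vertices with $h(v)>0$ have total weight
$\sum_{x\in I}c(x)\leq126\,\beta(H)$.

A vertex with $h(v)=0$ is not low, as otherwise it could be added to $I$. So
all the remaining weight lies on the set $R=\{v: h(v)=0,\ d(v)=4\}$. Let $J$ be
a maximal independent subset of $R$. The sets $N[y]$ with $y\in J$ cover $R$,
so $|R|\leq21|J|$ by \eqref{nbhd}. Since $I\cup J$ is independent,
\[
w(R)=4|R|\leq84|J|\leq84\bigl(\alpha(H)-\beta(H)\bigr).
\]
Adding the two estimates gives the first inequality, and the second holds
because $\beta(H)\leq\alpha(H)$.
\end{proof}

\section{Proof of the main theorem}

Designs with $f(n)$ blocks are given in Section~\ref{configs}. Here we let
$H=(X,\B)$ be an $(n,6,6,2;j)$-lottery design, so that $\alpha(H)\leq5$, and
show that $j\geq f(n)$.

\subsection{The general case}
Theorem~\ref{weightthm} gives $w(X)\leq630$. By \eqref{total}, it follows that
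\[
j\geq\frac{2n}{3}-15\qquad\text{and}\qquad j\geq\frac{4n}{5}-21.
\]
This proves $j\geq f(n)$ for all $32\leq n\leq70$ other than $n=67$.

For example, take $n=59$, the case of the UK lottery which motivated \cite{CS}.
With $26$ tickets the total weight would be at least
$24\cdot59-30\cdot26=636>630$, so $27$ are needed.

\subsection{The case \texorpdfstring{$n=67$}{n=67}}
Suppose that $n=67$ and $j\leq33$. Then $w(X)\geq618$ by \eqref{total}. We
shall find a clique that violates Lemma~\ref{eleven}.

First we choose a base. Let $u$ be a vertex of least degree. As
$6\cdot33<3\cdot67$, we have $d(u)\leq2$. Thus $m(u)\leq11$ and
\[
w(N[u])\leq\max\{28,\ 6\cdot21,\ 11\cdot14\}=154.
\]
Form $H'$ by removing the vertices of $N[u]$ from $X$ and from every block. The
other vertices keep their degrees and adjacencies, so $H'$ has total weight at
least $464$, and $\alpha(H')\leq4$. Since $464>84\cdot4+42\cdot3$,
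Theorem~\ref{weightthm} gives $\beta(H')=4$. Hence $u$ belongs to a base of $H$
of size $5$. By Lemma~\ref{exchange}, there is a reduced base $I$ of size $5$
containing a vertex $x_0$ with $m(x_0)\leq11$.

As $\alpha(H)\leq5$, every vertex has $h(v)\geq1$. The five loads therefore add
up to $w(X)$, and Proposition~\ref{load} gives
\begin{equation}\label{heavy}
c(x)\geq618-4\cdot126=114\qquad\text{for all }x\in I.
\end{equation}

Next we share out the vertices themselves in the same way as their weights. For
$x\in I$ put $\mu(x)=\sum_{v\in N[x]}1/h(v)$, and let $s(x)$ be the number of
$v\in N[x]$ with $h(v)\geq2$. Then
\[
\sum_{x\in I}\mu(x)=67\qquad\text{and}\qquad \mu(x)\leq m(x)-\tfrac12s(x).
\]
We claim that $\mu(x)\leq14$ for all $x\in I$. If not, then either $m(x)=15$
and $s(x)\leq1$, or $m(x)=16$ and $s(x)\leq3$. As $I$ is reduced, all vertices
of $F_x$ have degree $3$, so
\begin{align*}
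c(x)&\leq9|F_x|+7s(x)+4\bigl(m(x)-|F_x|-s(x)\bigr)\\
&=4m(x)+5|F_x|+3s(x).
\end{align*}
By Lemma~\ref{deg3}, this is at most $60+50+3=113$ in the first case and
$64+35+9=108$ in the second. Both contradict \eqref{heavy}, which proves the
claim.

It follows that $\mu(x_0)\geq67-4\cdot14=11$, whence $m(x_0)=11$ and
$s(x_0)=0$. Two non-adjacent vertices of $N[x_0]$ would now form an independent
set of size $6$ with $I\setminus\{x_0\}$. So $N[x_0]$ is a clique with $11$
vertices, and its weight is $c(x_0)\geq114$. This contradicts
Lemma~\ref{eleven}, and so $j\geq34$.

\subsection{The cases \texorpdfstring{$n\leq31$}{n at most 31}}
Adding a block to a hypergraph lowers the number of connected components by at
most $5$. Hence $n-5j\leq\alpha(H)\leq5$, which gives $j\geq f(n)$ for
$n\leq30$.

Finally, suppose that $n=31$ and $j\leq6$. Then
$\sum_v(2-d(v))\geq62-36=26$. Let $I$ be a maximal independent subset of the
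vertices of degree at most $1$. Every vertex giving a positive term lies in
$N[x]$ for some $x\in I$, and the positive terms from one such $N[x]$ add up to
at most $6$. So $|I|=5$. But these five neighbourhoods cover at most $30$
vertices, so $I$ extends to an independent set of size $6$, a contradiction.
Thus $j\geq7$.

\section{Configurations for minimal lottery designs}\label{configs}

We use the following covering designs, lettered as in \cite{CS} apart from the
trivial design $O$. The sets named in each description partition the vertices.

\begin{itemize}
\item[$O$:] One vertex and no blocks.
\item[$A$:] Six vertices and one block.
\item[$C$:] Nine vertices and three blocks. Take three triples, and let the
blocks be the unions of two of them.
\item[$D$:] Ten vertices and four blocks. Take a $4$-set $Q$ and pairs
$P_1,P_2,P_3$, and let the blocks be the sets $Q\cup P_i$ and
$P_1\cup P_2\cup P_3$.
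\item[$E$:] Fourteen vertices and seven blocks. Take pairs $P_i$ for
$i\in\mathbb{Z}/7\mathbb{Z}$, and let the blocks be the sets
$P_i\cup P_{i+1}\cup P_{i+3}$. This is the Fano plane with its points doubled.
\item[$F$:] Twelve vertices and six blocks. Take four triples, and let the
blocks be the unions of two of them.
\end{itemize}

Table~\ref{families} lists disjoint unions of five of these, with exponents
denoting numbers of copies. Each has $n$ vertices and $f(n)$ blocks, and is a
lottery design by Lemma~\ref{upper}(i).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}\hline
$n$ & Range & Configuration & Blocks\\\hline
$5+5i$  & $1\leq i\leq5$ & $O^{5-i}A^i$        & $i$\\
$30+3i$ & $1\leq i\leq5$ & $A^{5-i}C^i$        & $5+2i$\\
$31+3i$ & $1\leq i\leq4$ & $A^{5-i}C^{i-1}D$   & $6+2i$\\
$45+5i$ & $1\leq i\leq5$ & $C^{5-i}E^i$        & $15+4i$\\
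$46+5i$ & $0\leq i\leq4$ & $C^{4-i}DE^i$       & $16+4i$\\
$47+5i$ & $0\leq i\leq3$ & $C^{3-i}D^2E^i$     & $17+4i$\\
$48+5i$ & $0\leq i\leq4$ & $C^{4-i}E^iF$       & $18+4i$\\\hline
\end{tabular}
\medskip
\caption{Designs with $f(n)$ blocks}\label{families}
\end{table}

The values $6\leq n\leq70$ missing from the table are those below $30$ that are
not multiples of $5$, together with
\[
31,\ 32,\ 35,\ 38,\ 41,\ 44,\ 49,\ 54,\ 59,\ 64,\ 67,\ 69.
\]
Each of them has $f(n)=f(n+1)$, so Lemma~\ref{upper}(ii) gives
$L(n,6,6,2)\leq f(n)$ by downward induction. This completes the proof of the
Main Theorem. \qed

\begin{rmk}
The table shows why $67$ is exceptional. It would be the case $i=4$ of the
sixth row, which calls for $-1$ copies of $C$.
\end{rmk}

\section{Conclusion}

The designs $A$, $C$ and $E$ each have weight exactly $126$, so their disjoint
unions attain equality in Theorem~\ref{weightthm}. This accounts for the shape
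of the answer. Replacing $A$ by $C$ gains three balls for two tickets, and
replacing $C$ by $E$ gains five balls for four tickets, until at $n=70$ there
is nothing left to replace.

Theorem~\ref{weightthm} places no restriction on $\alpha(H)$, so it also
applies to draws of other sizes. With \eqref{total}, it shows that
\[
L(n,6,p,2)\geq
\max\left\{\frac{2n-9(p-1)}{3},\ \frac{4n-21(p-1)}{5}\right\}
\]
whenever $p\geq2$ and $n\geq\max\{6,p\}$.

\end{document}
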